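# RL in Markov Games under the Local Access Model: A Short Proof without Virtual Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2024) bound the number of local simulator queries with which their algorithm, Lin-Confident-FTRL, learns a coarse correlated equilibrium (CCE) under independent linear function approximation. Their proof couples the algorithm with three auxiliary algorithms and transfers guarantees through rollouts and learned best responses. We prove their sample complexity bounds, for the same algorithm, by one backward induction. A run that does not restart never evaluates its value estimate outside the confident set. Its data therefore serve at once for an optimistic and a pessimistic extension of that estimate. The proof needs a weaker assumption, shows that rollout checking can be deleted, and also gives an $\tilde O(m^3d^2H^6\varepsilon^{-2})$ bound that is independent of the number of states. The misspecification term in the original statement suppresses a logarithmic factor. We show that it fails without such a factor, and we remove the factor by a small change to the algorithm.

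## 1 Introduction

Multi-agent reinforcement learning must cope with large state spaces and with a joint action space that is exponential in the number of players. Cui et al. (2023) and Wang et al. (2023) addressed both difficulties by giving each player a linear model of that player's own marginal $Q$-function. Fan et al. (2024) obtained sharper bounds in this model when the simulator can be reset to any state already seen.

Their algorithm runs exponential weights on least-squares estimates, and restarts when it meets a state that its data do not cover. The difficulty is that nothing is known about uncovered states. Fan et al. handle this with a virtual algorithm that has random access to the simulator, two further coupled algorithms, an analysis of best-response learning, and two rollout comparisons. This suggests the following question:

> *Can the guarantee be proved directly from the samples that the algorithm draws?*

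We show that it can.

| Result | Sample complexity, up to logarithms | Access |
|---|---|---|
| Cui et al. (2023) | $m^4d^4H^{10}\varepsilon^{-4}$ | Online |
| Wang et al. (2023) | $m^2d^4H^6A^5\varepsilon^{-2}$ | Online |
| Dai et al. (2024) | $m^4d^5H^6\varepsilon^{-2}\log S$ | Online |
| Fan et al. (2024), Theorem 1(i); **Theorem 1(i) here** | $m^2d^3H^6\varepsilon^{-2}\min\{d^{-1}\log S,A\}$ | Local |
| Fan et al. (2024), Theorem 1(ii) | $m^2d^5H^{14}\varepsilon^{-6}$ | Local |
| **Theorem 1(ii) here** | $m^2d^4H^{14}\varepsilon^{-6}$ | Local |
| **Theorem 3 here** | $m^3d^2H^6\varepsilon^{-2}$ | Local |

*Table 1: Learning an $\varepsilon$-CCE with $m$ players, dimension $d$, horizon $H$, $S$ states and at most $A$ actions per player.*

### 1.1 Our Contribution

**A direct proof.** Wherever a value estimate is inaccurate, we replace it in the analysis by the largest possible value and, separately, by zero. The first function bounds the best-response value from above. The second bounds the value of the learned policy from below. If no sample lands on an inaccurate state, the two functions give identical regression targets. One regression then inherits both bounds, and this is the induction step.

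**Consequences.** Linearity is needed only for softmax policies, a weakening that Fan et al. leave to future work. The rollout checking phase is unnecessary. One further union bound gives the rate $\varepsilon^{-2}$ with no dependence on $S$ and only logarithmic dependence on $A$. Under local access, this answers a question from their conclusion.

**The misspecification term.** Fan et al. state this term as $3\nu\sqrt dH$, but derive it from inequalities that hide a logarithm. Theorem 1 is their theorem with that logarithm written out. Read with the literal constant 3, the statement is false for their algorithm and parameters (Appendix A). For a slightly modified algorithm, Theorem 2 proves the constant 3 when $d\ge5$. For $d\le4$ we obtain only a constant of at most $4.1$.

### 1.2 Related Work

**Markov games.** The algorithm is due to Fan et al. (2024) and builds on the tabular method of Li et al. (2022). We keep their split of the regression error into noise, misspecification and ridge bias. We also keep their ways of making the noise bound uniform: a union bound over states, a cover of feature tuples, and a small coverage threshold. Gai and Shi (2026) study robust linear games and obtain an $\varepsilon^{-4}$ rate under random access. We know of no other proof of the theorem of Fan et al.

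**Local access.** The core sets and virtual algorithms come from Yin et al. (2022) and Hao et al. (2022). The idea closest to ours is in Weisz et al. (2022), who observe that rollouts staying inside the confident set evaluate all policies that agree on that set. We apply this principle to value functions and one-step backups. Giving extreme values to unknown states goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Asking for accuracy only at sampled states, as in Theorem 3, is in the spirit of Kearns et al. (2002).

**Experimental design.** The $\sqrt d$ amplification of misspecification is standard (Lattimore et al., 2020). Theorem 2 uses a version of the exchange method for optimal design (Fedorov, 1972; Madan et al., 2019).

## 2 Preliminaries

**Notation.** Let $[m]=\{1,\dots,m\}$. The symbol $\tilde O$ hides factors polylogarithmic in $m,d,H,A,1/\varepsilon,1/\delta$, and nothing that depends on $S$. For one player's policy $\pi$, write $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$.

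### 2.1 Markov Games

The game has $m$ players, horizon $H$, initial state $s_1$, and a state space $\mathcal S$ of size $2\le S\le\infty$. Player $i$ has a set $\mathcal A_i$ of at most $A$ actions. At step $h$, a joint action $\mathbf a$ in state $s$ gives rewards $r_{h,i}(s,\mathbf a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot|s,\mathbf a)$.

For a possibly correlated Markov policy $\pi$, let $V^\pi_{h,i}(s)$ be the expected reward of player $i$ from step $h$ onward. Let $V^{\dagger,\pi_{-i}}_{h,i}(s)$ be the largest such reward when $i$ acts independently and the others follow $\pi_{-i}$. The policy is an *$\varepsilon$-Markov CCE* if
$$\operatorname{Gap}(\pi):=\max_i\big[V^{\dagger,\pi_{-i}}_{1,i}(s_1)-V^\pi_{1,i}(s_1)\big]\le\varepsilon .$$

### 2.2 The Sampling Protocol

A query $(h,s,\mathbf a)$ returns the rewards and a fresh next state. Under *local access*, $s$ must be $s_1$ or a state returned earlier.

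### 2.3 Independent Function Approximation

Player $i$ knows features $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ of norm at most 1. Let $\Pi$ consist of the product policies with $\pi_{h,i}(a|s)\propto\exp(\phi_i(s,a)^\top\theta_{h,i})$ for some vectors $\theta_{h,i}$. Define
$$Q^{\pi_{-i},V}_{h,i}(s,a)=\mathbb E\big[r_{h,i}(s,a,\mathbf a_{-i})+V(s')\big],$$
where $\mathbf a_{-i}\sim\pi_{h,-i}(\cdot|s)$ and $s'\sim\mathbb P_h(\cdot|s,a,\mathbf a_{-i})$.

**Assumption 1.** For all $h$, $i$, $\pi\in\Pi$ and $V:\mathcal S\to[0,H+1-h]$, some $\theta$ with $\|\theta\|_2\le H\sqrt d$ satisfies $\|Q^{\pi_{-i},V}_{h,i}-\phi_i^\top\theta\|_\infty\le\nu$.

Fan et al. assume this for a larger class, in which each player may switch between two softmax policies on an arbitrary set of states.

## 3 Algorithm and Guarantees

We restate Lin-Confident-FTRL. Its parameters are $K$, $N$, $\eta$ and $\tau,\lambda\in(0,1]$. The step size $\eta_k$ of Fan et al. is $k\eta$.

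### 3.1 Core Sets and Restarts

For each $(h,i)$ the algorithm keeps an initially empty list $\mathcal D_{h,i}$ of state-action pairs, with repetitions allowed. Put
$$\Lambda_{h,i}=\lambda I+\sum_{z\in\mathcal D_{h,i}}\phi_i(z)\phi_i(z)^\top .$$
The *confident sets* are $\mathcal C_{H+1}=\mathcal S$ and
$$\mathcal C_h=\{s:\ \phi_i(s,a)^\top\Lambda_{h,i}^{-1}\phi_i(s,a)\le\tau\ \text{ for all } i,a\}.$$
The routine Explore$(s,h)$ treats each player in turn. While the displayed inequality fails for some action, it appends the worst pair $(s,a)$ to $\mathcal D_{h,i}$.

The algorithm first draws one trajectory $s_1,\dots,s_H$ with uniform actions and calls Explore$(s_h,h)$ for each $h$. The step-1 lists never change afterwards, so $s_1\in\mathcal C_1$ from then on.

It then runs *passes*, each consisting of the two phases below. If any query at step $h$ returns $s'\notin\mathcal C_{h+1}$, it calls Explore$(s',h+1)$, abandons the pass and starts another. The first pass that is not abandoned supplies the output.

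The following bound is that of Yin et al. (2022) up to constants. Appendix D gives a proof.

**Lemma 1.** Every list has length at most $n:=\frac{2d}{\tau}\log_2\frac2{\tau\lambda}$. Hence there are at most $R:=mHn+1$ passes.

### 3.2 Policy Learning Phase

Set $\hat V_{H+1,i}=0$. For $h=H,\dots,1$, run rounds $k=1,\dots,K$ with the policies
$$\pi^k_{h,i}(a|s)\propto\exp\Big(\eta\sum_{t<k}Q^t_{h,i}(s,a)\Big).$$
In round $k$, each player $i$ queries each entry $z_j$ of $\mathcal D_{h,i}$ once, with the other actions drawn from $\pi^k_{h,-i}$. From the outcomes $(r^k_j,s^k_j)$ it forms
$$q^k_j=r^k_j+\hat V_{h+1,i}(s^k_j),\qquad Q^k_{h,i}(s,a)=\phi_i(s,a)^\top\Lambda_{h,i}^{-1}\sum_j\phi_i(z_j)\,q^k_j .$$
After round $K$, set
$$\hat\pi_h=\frac1K\sum_k\pi^k_{h,1}\times\dots\times\pi^k_{h,m},\qquad \hat V_{h,i}=\min\Big\{\frac1K\sum_k\langle\pi^k_{h,i},Q^k_{h,i}\rangle,\ H+1-h\Big\}.$$

### 3.3 Rollout Checking Phase

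This phase draws $N$ trajectories of $\hat\pi$. It then learns a best response for each player, using $K$ queries per list entry, and draws $N$ trajectories of each response. If no restart occurs, $\hat\pi$ is returned.

Our proof uses only that this phase leaves $\hat\pi$ unchanged and makes at most $mHnK+(m+1)HN$ queries.

### 3.4 Theoretical Results

Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and let $c$ be a large absolute constant. For a number $L\ge0$ specified below, set
$$\alpha=\frac{\varepsilon}{6H},\qquad \iota=c\log\frac{mdHA}{\alpha\delta},\qquad B=6H\sqrt{(1+L)\iota},$$
$$K=\Big\lceil\frac{B^2\iota}{\alpha^2}\Big\rceil,\qquad \eta=\frac{\alpha}{B^2},\qquad \lambda=\frac1{KdH^2},\qquad 0\le N\le K.\tag{1}$$
Put $\kappa=\sqrt{\tau n}$, so that $\kappa=\sqrt{2d\log_2(2/(\tau\lambda))}=\tilde O(\sqrt d)$.

**Theorem 1.** Under Assumption 1, Lin-Confident-FTRL with parameters (1) returns, with probability at least $1-\delta$, a Markov policy with
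$$\operatorname{Gap}(\hat\pi)\le\varepsilon+6\nu H(1+\kappa)=\varepsilon+\tilde O(\nu\sqrt dH)$$
in each of the following settings.

- **(i)** $\tau=1$ and $L=\min\{\log S,dA\}$. The number of queries is $\tilde O\big(m^2d^3H^6\varepsilon^{-2}\min\{d^{-1}\log S,A\}\big)$.
- **(ii)** $\tau=1/(dK)$ and $L=0$. The number of queries is $\tilde O(m^2d^4H^{14}\varepsilon^{-6})$.

The same holds if the rollout checking phase is omitted.

The proof is in Appendix B. Both settings are valid for all $S$ and $A$, so they cover the two regimes of Fan et al., with a factor $d$ saved in the second. No parameter depends on $\nu$.

**Removing the logarithm from the misspecification term.** The *pruned algorithm* differs in two ways. It replaces $\hat V_{h,i}$ by $\max\{\hat V_{h,i},0\}$. Also, whenever an insertion makes a list longer than $1.1d/\tau$, it deletes an entry $z$ that minimizes $\phi_i(z)^\top\Lambda_{h,i}^{-1}\phi_i(z)$.

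**Theorem 2.** With $\tau$ replaced by $\min\{\tau,1/20\}$, the pruned algorithm satisfies Theorem 1 with the sharper bound
$$\operatorname{Gap}(\hat\pi)\le\varepsilon+2\nu H\big(1+\sqrt{1.1d}\big).$$
This is at most $\varepsilon+3\nu\sqrt dH$ for $d\ge5$, and at most $\varepsilon+4.1\nu\sqrt dH$ for every $d$.

**Removing the dependence on the state space.** The induction needs accuracy only at the states that are actually sampled. This gives a third choice of parameters for the original algorithm.

**Theorem 3.** The guarantee of Theorem 1 also holds with $\tau=1$ and $L=m$. The number of queries is then $\tilde O(m^3d^2H^6\varepsilon^{-2})$.

Theorems 2 and 3 are proved in Appendix C.

## 4 Conclusion

Lin-Confident-FTRL can be analyzed on its own samples, because those samples cannot distinguish an optimistic extension of the value estimate from a pessimistic one. We do not know whether the extra factor $m$ in Theorem 3 is needed, or whether the constant 3 can be attained for $d\le4$.

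## Appendix A. Discussion on the Misspecification Constant

This appendix is not used in the proofs of the theorems. In bounding their term $J_2$, Fan et al. replace $\nu\sqrt{\tau|\mathcal D_{h,i}|}$ by $\nu\sqrt d$ up to logarithms. The example below shows that the suppressed factor cannot be replaced by a constant.

**Proposition 1.** For each $\nu\in\{1/2,1/3,\dots\}$ there is a game with $m=1$, $H=A=2$ and $d=3$ that satisfies Assumption 1 and has the following property. For $\tau=1$, $\lambda=1/(KdH^2)$, any $N$, any $\eta\ge0$ and all large $K$, the output has $\operatorname{Gap}(\hat\pi)\ge1/8$ with probability at least $0.9$.

These are the values of $\tau$ and $\lambda$ used by Fan et al., and their $K$ tends to infinity as $\varepsilon\to0$. For $\nu=1/100$ we have $3\nu\sqrt dH<0.11<1/8$.

*Proof.* Let $J=2\nu^{-2}+1$ and let $\gamma\le1/2$ be small. The states are $x_0=s_1,x_1,\dots,x_J$. Every transition has law $\mu$, where $\mu(x_j)\propto\gamma^j$. Step-1 rewards are zero. The features $(1,u,v)/\sqrt3$ and the step-2 rewards are as follows.

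- At $x_0$, the two actions have $(u,v)=(\pm1,0)$ and reward $\frac12+\frac u4$.
- At $x_j$ with $j\ge1$, both actions have $(u,v)=((-1)^j\nu,\gamma^{J-j})$ and reward $\frac12-\frac{3u}4$.

Assumption 1 holds with $\theta=\sqrt3(\mathbb E_\mu V,0,0)$ at step 1 and $\theta=\sqrt3(\frac12+\mathbb E_\mu V,\frac14,0)$ at step 2.

Consider ridge regression of the step-2 reward on the list containing both pairs at $x_0$ and one pair at every other state. At $\gamma=\lambda=0$ the design has full rank, and its third coordinate fits $x_J$ exactly. The remaining values of $u$ sum to zero, so the coefficient of $u$ is
$$\frac{\sum ur}{\sum u^2}=\frac{1/2-3/2}{2+2}<0 .$$
By continuity it is negative for all small $\gamma$ and $\lambda$. Fix such a $\gamma>0$ with $(1-\gamma)^J\ge0.95$.

The algorithm makes at least $K$ queries at step 1, and their outcomes are independent draws from $\mu$. For large $K$, with probability at least $0.9$, all states appear among the first $K$ draws, and they first appear in the order $x_0,\dots,x_J$.

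On this event both pairs at $x_0$ are inserted, since their features are orthogonal and $\lambda$ is small. Write $v_j=\gamma^{J-j}$. When $x_j$ first appears, Cauchy–Schwarz gives, for small $\lambda$,
$$\phi^\top\Lambda^{-1}\phi\ge\frac{\phi_3^2}{\Lambda_{33}}=\frac{v_j^2}{3\lambda+\sum_{1\le t<j}v_t^2}>1,$$
so a pair at $x_j$ is inserted. A feature already in the list has $\phi^\top\Lambda^{-1}\phi<1$ and is never inserted again. The final step-2 list is thus the one considered above.

Step-2 targets are noiseless, so every $Q^k_2$ prefers the worse action at $x_0$. That action is played with probability at least $1/2$ and loses $1/2$. Since $\mu(x_0)\ge1/2$, the gap is at least $1/8$. ∎

## Appendix B. Proof of Theorem 1

We use two standard facts.

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). Let $g_1,\dots,g_K$ be any vectors in $[-B,B]^{\mathcal A_i}$, and let $p_k\propto\exp(\eta\sum_{t<k}g_t)$. Then
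$$\max_a\frac1K\sum_kg_k(a)-\frac1K\sum_k\langle p_k,g_k\rangle\le\frac{\log A}{\eta K}+\frac{\eta B^2}2 .\tag{2}$$
Under (1), the right side is at most $\alpha$.

**Azuma–Hoeffding.** Let $\xi_t$ be martingale differences, each confined, given the past, to an interval of length $2H$. Let $c_t$ be predictable with $\sum_tc_t^2\le1$. Then $\Pr(|\sum_tc_t\xi_t|>x)\le2e^{-x^2/(2H^2)}$. In particular,
$$\Pr\Big(\Big|\sum_tc_t\xi_t\Big|>B/4\Big)\le2e^{-(1+L)\iota}.\tag{3}$$

We take the constant $c$ in (1) so large that
$$e^\iota\ge 12\,mRHndK^2A^2/(\lambda\delta).\tag{4}$$
This is possible because, with $X=mdHA/(\alpha\delta)\ge6$, the left side is $X^c$ and the right side is at most a fixed power of $cX$.

Put
$$\beta=\alpha+3\nu(1+\kappa),\qquad \Delta=2\alpha+\beta,\qquad \Delta_h=(H+1-h)\Delta .$$
The claimed bound on the gap is $2H\Delta$. It is trivial if $\Delta>1$, so assume $\Delta\le1$.

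### B.1 The Two Extensions

Fix a pass and condition on the history before it. The lists and confident sets are then fixed until the pass ends. We do not condition on how it ends. Fix also a player $i$, and drop that index.

Call step $h$ *completed* if its $K$ learning rounds finish without a restart. Step $H+1$ counts as completed. Once step $h$ is completed, $\hat\pi_h,\dots,\hat\pi_H$ are determined on all of $\mathcal S$. So are $V_h:=V^{\hat\pi}_{h,i}$ and $V^\dagger_h:=V^{\dagger,\hat\pi_{-i}}_{h,i}$.

Call a state $s$ *accurate at step $h$* if
$$V^\dagger_h(s)-\Delta_h\le\hat V_h(s)\le V_h(s)+\Delta_h .\tag{5}$$
Every state is accurate at step $H+1$. Our goal is to show that $s_1$ is accurate at step 1.

Let $V_h^+$ and $V_h^-$ both equal $\hat V_h$ on accurate states. On all other states let $V^+_h=H+1-h$ and $V^-_h=0$. Then, on all of $\mathcal S$,
$$V_h^+\ge V_h^\dagger-\Delta_h,\qquad V_h^-\le V_h+\Delta_h,\qquad |V_h^\pm|\le H+1-h .\tag{6}$$
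The last bound uses that $-\Delta_h\le\hat V_h\le H+1-h$ on accurate states, and that $\Delta\le1$.

### B.2 Analysis of One Step

Fix $h$, and drop it from $\Lambda$, $\pi^k$ and $Q^k$. Let $T^kV=Q^{\pi^k_{-i},V}_{h,i}$. This operator is monotone and commutes with adding constants. The Bellman equations for the mixture $\hat\pi_h$ are
$$V_h=\frac1K\sum_k\langle\pi^k,T^kV_{h+1}\rangle,\qquad V^\dagger_h(s)=\max_a\frac1K\sum_kT^kV^\dagger_{h+1}(s,a).\tag{7}$$

Write $w_j(s,a)=\phi(s,a)^\top\Lambda^{-1}\phi(z_j)$, so that $Q^k=\sum_jw_jq^k_j$. The following routine estimate is proved in Appendix D.

**Lemma 2.** Let $s\in\mathcal C_h$. Then $\|w(s,a)\|_2\le1$ and $\|w(s,a)\|_1\le\kappa$. If $|V|\le H-h$, then
$$\Big|\sum_jw_j(s,a)\,T^kV(z_j)-T^kV(s,a)\Big|\le\beta .$$
If also $V\ge0$, the bound improves to $\alpha+\nu(1+\kappa)$.

For each sign, define the noise
$$\xi^{k,\pm}_j=r^k_j+V^\pm_{h+1}(s^k_j)-T^kV^\pm_{h+1}(z_j),\qquad \zeta^{k,\pm}=\sum_jw_j\,\xi^{k,\pm}_j .$$
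This definition includes a query that triggers a restart. For queries that are never made, put $\xi^{k,\pm}_j=0$.

If step $h$ is completed, let $Z_h(s)$ be the largest absolute value, over all $k$, all $a$ and both signs, of
$$\zeta^{k,\pm}(s,a),\qquad \frac1{\sqrt K}\sum_{t=1}^K\zeta^{t,\pm}(s,a),\qquad \frac1{\sqrt K}\sum_{t=1}^K\langle\pi^t,\zeta^{t,\pm}\rangle(s).\tag{8}$$
Otherwise let $Z_h=0$.

Call step $h$ *clean* if it is completed and every sampled state $s^k_j$ is accurate at step $h+1$.

**Lemma 3.** If step $h$ is clean, then every $s\in\mathcal C_h$ with $Z_h(s)\le B/2$ is accurate at step $h$.

*Proof.* The functions $\hat V_{h+1}$, $V^+_{h+1}$ and $V^-_{h+1}$ agree at every sampled state. Hence $q^k_j=T^kV^\pm_{h+1}(z_j)+\xi^{k,\pm}_j$ for both signs, and Lemma 2 gives
$$\big|Q^k(s,a)-T^kV^\pm_{h+1}(s,a)-\zeta^{k,\pm}(s,a)\big|\le\beta .\tag{9}$$
In particular $|Q^k(s,a)|\le H+B/2+1\le B$, so (2) applies at $s$. Also, the averages over $k$ of $\zeta^{k,\pm}(s,a)$ and of $\langle\pi^k,\zeta^{k,\pm}\rangle(s)$ have absolute value at most $B/(2\sqrt K)\le\alpha$.

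Let $U=\frac1K\sum_k\langle\pi^k,Q^k\rangle(s)$. Using (6) and (7), then (9) with the plus sign, and then (2), we get
$$\begin{aligned}V^\dagger_h(s)-\Delta_{h+1}&\le\max_a\frac1K\sum_kT^kV^+_{h+1}(s,a)\\&\le\max_a\frac1K\sum_kQ^k(s,a)+\alpha+\beta\ \le\ U+\Delta .\end{aligned}$$
Since also $V^\dagger_h(s)\le H+1-h$, the left inequality of (5) follows.

Using (9) with the minus sign, and then (6) and (7), we get the right inequality:
$$\hat V_h(s)\le U\le\frac1K\sum_k\langle\pi^k,T^kV^-_{h+1}\rangle(s)+\alpha+\beta\le V_h(s)+\Delta_h .\qquad∎$$

### B.3 Analysis of the Noise

The functions $V^\pm_{h+1}$ are determined before step $h$ begins, and the round-$k$ policies before round $k$ begins. So for each sign, the $\xi^{k,\pm}_j$ are martingale differences in the order of the queries. By (6), each lies conditionally in an interval of length $2H$.

Fix $s\in\mathcal C_h$. There are at most $6KA$ quantities in (8). Each is a sum of these differences with predictable coefficients. The squares of the coefficients sum to at most 1, by Lemma 2 and convexity of the norm. Thus (3) gives
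$$\Pr\big(Z_h(s)>B/4\big)\le12KA\,e^{-(1+L)\iota}.\tag{10}$$

**Lemma 4.** In settings (i) and (ii), for each $h$, the following holds with probability at least $1-\delta/(mRH)$: if step $h$ is clean, then $Z_h\le B/2$ on all of $\mathcal C_h$.

*Proof.* **Setting (i).** Let $\rho=1/(4\kappa K^{3/2})$. Divide $[-1,1]$ into $M=\lceil2\sqrt{nd/\lambda}/\rho\rceil$ equal intervals. By (4), $M\le e^\iota$.

Group the states of $\mathcal C_h$ according to the intervals containing the coordinates of $(\phi(s,a))_a$. There are at most $\min\{S,M^{dA}\}\le e^{L\iota}$ groups. Fix one state in each. By (10) and (4), with the required probability, $Z_h\le B/4$ at all these states.

Now suppose that step $h$ is clean, so that $|q^k_j|\le H$. Move from one state to another in the same group.

- Each $w(s,a)$ changes by at most $\rho$ in $\ell_1$, by inequality (11) in Appendix D.
- Hence $\zeta^{k,\pm}(s,a)$ changes by at most $2H\rho$. Its absolute value is at most $2H\kappa$.
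- Each $Q^k(s,a)$ changes by at most $H\rho$, so each exponent in $\pi^k$ changes by at most $\eta KH\rho\le K\rho$.
- The derivative of a softmax vector $p$ in direction $v$ has entries $p_a(v_a-\langle p,v\rangle)$, and so has $\ell_1$ norm at most $2\|v\|_\infty$. Hence $\pi^k(\cdot|s)$ changes by at most $2K\rho$ in $\ell_1$.

So $Z_h$ changes by at most $\sqrt K(2H\rho+4H\kappa K\rho)\le3H/2\le B/4$.

**Setting (ii).** Let $y^{k,\pm}=\sum_j\Lambda^{-1/2}\phi(z_j)\,\xi^{k,\pm}_j$. Since $\sum_j\phi(z_j)\phi(z_j)^\top\preceq\Lambda$, bound (3) applies to each coordinate of each $y^{k,\pm}$. All these coordinates are therefore at most $B/4$ in absolute value, except with probability $4Kd\,e^{-\iota}\le\delta/(mRH)$. Then, for every $s\in\mathcal C_h$,
$$|\zeta^{k,\pm}(s,a)|=\big|\phi(s,a)^\top\Lambda^{-1/2}y^{k,\pm}\big|\le\sqrt{\tau d}\,\frac B4=\frac B{4\sqrt K}.$$
Hence $Z_h(s)\le B/4$. ∎

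### B.4 Analysis of the Whole Run

Take a union bound over the $H$ steps, the $m$ players and the at most $R$ passes. With probability at least $1-\delta$, the conclusion of Lemma 4 holds for all of them.

Consider the last pass and any player. Every step is completed, and every state sampled at step $h$ lies in $\mathcal C_{h+1}$. If all states of $\mathcal C_{h+1}$ are accurate, then step $h$ is clean, and Lemmas 3 and 4 show that all states of $\mathcal C_h$ are accurate. By backward induction, $s_1\in\mathcal C_1$ is accurate at step 1. Thus (5) gives
$$V_1^\dagger(s_1)-V_1(s_1)\le2H\Delta=\varepsilon+6\nu H(1+\kappa).$$

The number of queries is at most
$$H+R\big(2mHnK+(m+1)HN\big)=\tilde O\big(m^2d^2H^2K/\tau^2\big),$$
where $K=\tilde O\big((1+L)H^4\varepsilon^{-2}\big)$. Substituting the two choices of $(\tau,L)$ gives (i) and (ii). ∎

## Appendix C. Proofs of the Further Results

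### C.1 Proof of Theorem 2

Take $n=1.1d/\tau$. This bounds the list lengths by construction, and gives $\kappa=\sqrt{1.1d}$.

An insertion multiplies $\det\Lambda$ by more than $1+\tau$. The numbers $\phi(z)^\top\Lambda^{-1}\phi(z)$ sum to at most $d$ over a list, so a deleted entry has value at most $d/n=\tau/1.1$. An insertion, together with the deletion that may follow it, therefore multiplies $\det\Lambda$ by at least
$$(1+\tau)(1-\tau/1.1)\ge1+\tau/22,$$
using $\tau\le1/20$. The determinant starts at $\lambda^d$ and is at most $(\lambda+n)^d$ after each such update. So we may take
$$R=1+\frac{mHd\log(1+n/\lambda)}{\log(1+\tau/22)}=\tilde O(mHd/\tau).$$

Clipping at zero makes $V_h^\pm\ge0$, so Lemma 2 allows $\beta=\alpha+\nu(1+\kappa)$. It also preserves both inequalities in (5), because $V_h+\Delta_h\ge0$. Appendix B now applies with these values of $n$, $R$ and $\beta$. It gives the same query bounds and a gap of at most $2H\Delta=\varepsilon+2\nu H(1+\kappa)$.

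Finally, $2/\sqrt d+2\sqrt{1.1}$ is below $4.1$ for $d\ge1$ and below $3$ for $d\ge5$. ∎

### C.2 Proof of Theorem 3

Fix a pass and a player as in Appendix B. Let $\mathcal E_h=\{s\in\mathcal C_h:Z_h(s)>B/2\}$. By (10), each fixed state lies in $\mathcal E_h$ with probability at most $p=12KA\,e^{-(1+m)\iota}$.

For $h<H$, the set $\mathcal E_{h+1}$ is determined before step $h$ begins. The entry $z_j$ is determined before the pass begins. Whichever actions the other players choose, it follows that
$$\Pr\big(s^k_j\text{ is drawn and lies in }\mathcal E_{h+1}\big)\le\sum_{\mathbf a_{-i}}\mathbb E\big[\mathbb P_h(\mathcal E_{h+1}\mid z_j,\mathbf a_{-i})\big]\le A^mp .$$
The last step applies Fubini's theorem to each fixed measure $\mathbb P_h(\cdot\mid z_j,\mathbf a_{-i})$.

By (4), $HnKA^mp\le\delta/(mR)$. So with probability at least $1-\delta$, for every pass and player, $s_1\notin\mathcal E_1$ and no state $s^k_j$ drawn at a step $h<H$ lies in $\mathcal E_{h+1}$.

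In the last pass, step $H$ is clean. Suppose that step $h+1$ is clean. The states sampled at step $h$ lie in $\mathcal C_{h+1}\setminus\mathcal E_{h+1}$, so they are accurate by Lemma 3, and step $h$ is clean. Hence step 1 is clean, and Lemma 3 shows that $s_1$ is accurate. The gap and the query count follow as in Appendix B.4. ∎

## Appendix D. Proof of Auxiliary Results

### D.1 Proof of Lemma 1

Inserting a feature $\phi$ multiplies $\det\Lambda$ by $1+\phi^\top\Lambda^{-1}\phi>1+\tau\ge2^\tau$. After $t$ insertions, the AM–GM inequality gives $\det\Lambda\le(\lambda+t/d)^d$. With $x=\tau t/d$, it follows that
$$2^x\le1+\frac x{\tau\lambda}\le\frac{1+x}{\tau\lambda}\le\frac{2\cdot2^{x/2}}{\tau\lambda}.$$
So $x\le2\log_2(2/(\tau\lambda))$, that is, $t\le n$. Every abandoned pass causes an insertion into one of the $mH$ lists. ∎

### D.2 Proof of Lemma 2

For any $x\in\mathbb R^d$, the vector $b$ with entries $b_j=x^\top\Lambda^{-1}\phi(z_j)$ satisfies
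$$\|b\|_2^2=x^\top\Lambda^{-1}(\Lambda-\lambda I)\Lambda^{-1}x\le x^\top\Lambda^{-1}x,\qquad \|b\|_1\le\sqrt n\,\|b\|_2\le\sqrt{n/\lambda}\,\|x\|_2 .\tag{11}$$
Taking $x=\phi(s,a)$ gives $\|w(s,a)\|_2\le\sqrt\tau\le1$ and $\|w(s,a)\|_1\le\sqrt{n\tau}=\kappa$.

The round-$k$ policies belong to $\Pi$, and
$$T^kV=T^k\max\{V,0\}-T^k\max\{-V,0\}+T^k0 .$$
By Assumption 1, $T^kV$ is therefore within $3\nu$ of some $\phi^\top\theta$ with $\|\theta\|_2\le3H\sqrt d$. If $V\ge0$, the assumption applies directly and the error is at most $\nu$.

Replacing $T^kV$ by $\phi^\top\theta$ changes the expression in the lemma by at most $3\nu(1+\kappa)$, or by at most $\nu(1+\kappa)$ if $V\ge0$. What remains is
$$\Big|\sum_jw_j(s,a)\phi(z_j)^\top\theta-\phi(s,a)^\top\theta\Big|=\lambda\big|\phi(s,a)^\top\Lambda^{-1}\theta\big|\le\sqrt{\lambda\tau}\,\|\theta\|_2\le\frac3{\sqrt K}\le\alpha .\qquad∎$$
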